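# When is the sandwich step a free lunch in the two-block setup?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-block Data Augmentation (DA) algorithm, the Haar PX-DA step never worsens the convergence rate or an asymptotic variance, whatever the target density. Pal, Khare and Hobert (2015) extended this step to two-block DA, where $X=(U,V)$ is updated one block at a time. We determine which augmentation schemes, consisting of a conditional density $f_{Y|X}$ and a group action, retain the guarantee. We assume that the blocks range over open Euclidean sets, and that $f_{Y|X}$ and its orbit integrals are finite, positive and continuous in $x$.

The guarantee holds for all targets, either for the convergence rate or for the asymptotic variances of functions of $U$, if and only if the scheme is *idle* (the step does nothing) or *split* (the likelihood ratios for the two blocks are independent). For every other scheme, some target makes the sandwich chain converge strictly more slowly than DA. Moreover, among targets that are locally bounded away from zero and give DA a spectral gap, an open dense set makes the sandwich chain strictly less efficient for some probability $P(U\in E)$. When the group acts transitively, a second extra step restores the variance guarantee for functions of $U$.

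*Keywords and phrases:* Data Augmentation algorithm, sandwich algorithm, two-block DA algorithm, blocking, asymptotic variance, convergence rate

## 1 Introduction

Suppose that we wish to sample from an intractable density $f_X$, where $X=(U,V)$, and that a latent variable $Y$ makes all three full conditionals tractable. Suppose also that a group $G$ acts on the range of $Y$, with multiplier $\chi$. The sandwich algorithm of Pal, Khare and Hobert (2015) moves from $(u,v)$ to $(u',v')$ as follows.

- Draw $y$ from $f_{Y|X}(\cdot\mid u,v)$.
- Draw $g$ from the density proportional to $f_{V,Y}(v,gy)\chi(g)$ with respect to left Haar measure.
- Draw $u'$ from $f_{U|V,Y}(\cdot\mid v,gy)$.
- Draw $v'$ from $f_{V|U,Y}(\cdot\mid u',gy)$.

Omitting the second step gives the two-block DA algorithm.

When $V$ is absent, this is the Haar PX-DA algorithm of Liu and Wu (1999); see also Meng and van Dyk (1999). Hobert and Marchev (2008) proved that the extra step then increases neither the operator norm nor any asymptotic variance. Their result holds for every target. A user who has found a cheap group action can therefore use it with any prior and lose nothing.

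Much less is known with two blocks. Pal, Khare and Hobert (2015) order the norms of lifted versions of the two chains, but these chains are not reversible, so this does not order rates or variances. A transitive action amounts to updating $U$ and $Y$ jointly, and Liu, Wong and Kong (1994) and Roberts and Sahu (1997) give particular Gaussian targets for which blocking slows a Gibbs sampler. On the positive side, Mak and Hobert (2026), building on Chlebicka, Łatuszyński and Miasojedow (2025), show that blocking preserves the existence of a spectral gap. Maire, Douc and Olsson (2014) order asymptotic variances for chains that alternate between two reversible kernels. These results provide isolated failures and sufficient conditions. They leave the following question, which does not seem to have been raised. *For which conditional densities $f_{Y|X}$ and group actions is the extra step harmless for every target?*

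We answer this question under positivity and continuity assumptions. The step is harmless for every target in exactly two cases. Either it has no effect, or an independence property turns both algorithms into alternations of two reversible kernels. The answer is the same for convergence rates as for asymptotic variances of functions of $U$. Sufficiency follows from known ideas, and our main contribution is the converse. We also show that in all other cases the failure of the variance ordering is generic.

The paper is organized as follows. Section 2 states the classification (Theorem 1) and proves sufficiency. Section 3 proves the converse. Section 4 shows that a second extra step restores the variance guarantee for transitive actions (Theorem 2). Section 5 applies the results to robit, quantile and Student's $t$ regression. Two technical lemmas are proved in the Appendix.

## 2 Classifying augmentation schemes for two-block DA

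Let $\mathcal U$ and $\mathcal V$ be nonempty open subsets of Euclidean spaces of positive dimension, and let $\mathcal X=\mathcal U\times\mathcal V$. Let $\mathcal Y$ be a locally compact separable metric space with a $\sigma$-finite measure $\mu$. Let $G$ be a locally compact separable metric group acting continuously on $\mathcal Y$, with left Haar measure $\nu_l$. Assume that $\chi(g)\int\zeta(gy)\,\mu(dy)=\int\zeta\,d\mu$ for all integrable $\zeta$, where $\chi:G\to(0,\infty)$ is a continuous homomorphism.

A *scheme* consists of this action and a measurable family of probability densities $p(y\mid x)=f_{Y|X}(y\mid x)$. Put

$$\bar p(y\mid x)=\int_G p(gy\mid x)\,\chi(g)\,\nu_l(dg).$$

**Standing assumption.** For each $y$, the functions $p(y\mid\cdot)$ and $\bar p(y\mid\cdot)$ are finite, positive and continuous on $\mathcal X$.

A *target* is any Lebesgue probability density $\pi$ on $\mathcal X$. It determines the joint density $f(x,y)=\pi(x)p(y\mid x)$. In a Bayesian model with parameter $X$, changing the prior changes the target and leaves the scheme alone.

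The Haar step built from a density on $\mathcal Y$ preserves that density (Liu and Wu, 1999; Hobert and Marchev, 2008). It stays within an orbit, and the law of its output depends only on that orbit. Its Markov operator is therefore conditional expectation given the orbit, that is, given the $G$-invariant Borel sets. In particular, under $p(\cdot\mid x)$ the ratio $\bar p(Y\mid x')/\bar p(Y\mid x)$ is a conditional expectation of $p(Y\mid x')/p(Y\mid x)$, and has mean one. By Fubini's theorem, the normalizing constant of the extra step is thus finite almost everywhere for every target.

Define orthogonal projections on $L^2(f)$ by

$$A=E[\,\cdot\mid U,V],\quad B=E[\,\cdot\mid V,Y],\quad C=E[\,\cdot\mid U,Y],\quad B_1=E[\,\cdot\mid V,\text{orbit of }Y].$$

For a function $\phi$ of $x$,

$$B\phi(v,y)=\frac{\int\phi(u,v)\,\pi(u,v)\,p(y\mid u,v)\,du}{\int\pi(u,v)\,p(y\mid u,v)\,du}. \tag{1}$$

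The same formula gives $B_1\phi$ if $p$ is replaced by $\bar p$, and gives $C\phi$ if $du$ is replaced by $dv$. On $L^2(\pi)$, put

$$Q=ABC,\qquad Q_1=AB_1C,\qquad K=AB,\qquad K_1=AB_1,\qquad H=AC.$$

Then $Q$ and $Q_1$ are the DA and sandwich operators. The operators $K$, $K_1$ and $H$ are positive self-adjoint contractions, and $K_1\le K$.

Norms and spectra refer to the mean-zero subspace $L^2_0(\pi)$ unless stated otherwise. The convergence rate is the spectral radius $\rho(Q)=\lim_n\|Q^n\|^{1/n}$. After centering $h$, its asymptotic variance is

$$\operatorname{avar}(h,Q)=\liminf_{\lambda\uparrow1}\ \bigl\{2\langle h,(I-\lambda Q)^{-1}h\rangle-\|h\|^2\bigr\}.$$

We call $\pi$ *regular* if $\rho(Q)<1$. In that case $\rho(Q_1)<1$ too (Lemma 2), and avar is the usual variance in the central limit theorem for both chains. We call $\pi$ *unfavorable* if it is regular and

$$\operatorname{avar}(1_{\{U\in E\}},Q_1)>\operatorname{avar}(1_{\{U\in E\}},Q)\quad\text{for some Borel set }E\subset\mathcal U.$$

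For $x=(u,v)$ and $Y\sim p(\cdot\mid x)$, consider the random functions

$$L_x(u')=\frac{p(Y\mid u',v)}{p(Y\mid x)},\qquad \bar L_x(u')=\frac{\bar p(Y\mid u',v)}{\bar p(Y\mid x)},\qquad M_x(v')=\frac{p(Y\mid u,v')}{p(Y\mid x)}.$$

**Definition 1.** The scheme is *idle* if $L_x=\bar L_x$ almost surely, for every $x$. It is *split* if, for every $x$, $M_x$ is independent of $L_x$ and is also independent of $\bar L_x$.

**Theorem 1.** *Consider a scheme satisfying the standing assumption.*

*(a) If the scheme is idle or split, then for every target, $\rho(Q_1)\le\rho(Q)$ and $\operatorname{avar}(h,Q_1)\le\operatorname{avar}(h,Q)$ for all square-integrable functions $h$ of $U$.*

*If the scheme is neither idle nor split, then the following hold.*

*(b) Some compactly supported target has $\rho(Q)<\rho(Q_1)<1$.*

*(c) Some compactly supported target is unfavorable.*

*(d) Among the regular targets that are bounded away from zero on compact sets, the unfavorable targets are open and dense for the distance $\|\log\pi-\log\pi'\|_\infty$.*

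*Proof of (a).* For $\phi,\phi'\in L^2(\pi)$ we have $\langle\phi',Q\phi\rangle=E[(B\phi')(C\phi)]$, and hence

$$\langle\phi',(Q-KH)\phi\rangle=E\bigl[\operatorname{Cov}(B\phi',C\phi\mid X)\bigr]. \tag{2}$$

Both identities also hold with $Q_1,K_1,B_1$ in place of $Q,K,B$. By (1), given $X=x$, the variables $B\phi'$, $B_1\phi'$ and $C\phi$ are functions of $L_x$, $\bar L_x$ and $M_x$ respectively. For an idle scheme, $B\phi'=B_1\phi'$, so $Q_1=Q$.

For a split scheme, (2) gives $Q=KH$ and $Q_1=K_1H$. Let $S=H^{1/2}KH^{1/2}$ and $S_1=H^{1/2}K_1H^{1/2}$, so that $0\le S_1\le S$. Then $\rho(Q_1)=\|S_1\|\le\|S\|=\rho(Q)$. If $h$ is a function of $U$, then $Hh=h$, so $\langle h,Q^nh\rangle=\langle h,S^nh\rangle$, and likewise for $Q_1$. The variance inequality follows from $(I-\lambda S_1)^{-1}\le(I-\lambda S)^{-1}$. ∎

The last step is a version of Lemma 18 of Maire, Douc and Olsson (2014).

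**Example 1.** If $Y=(Y_1,Y_2)$, $p(y\mid x)=p_1(y_1\mid u)\,p_2(y_2\mid v)$, and $G$ moves only $y_1$, then the scheme is split.

Next let $Y\mid x\sim N(F_1u+F_2v,I)$, and let $G$ be a subspace acting by translation, with orthogonal projection $P$. Then $L_x$, $\bar L_x$ and $M_x$ generate the same $\sigma$-fields as $F_1^TY$, $F_1^T(I-P)Y$ and $F_2^TY$. The scheme is idle exactly when $PF_1=0$. It is split exactly when $F_1^TF_2=F_1^TPF_2=0$.

The next lemma usually rules out both cases by inspection.

**Lemma 1.** *Write $p_{ij}=p(\cdot\mid u_i,v_j)$ for arbitrary $u_0,u_1,v_0,v_1$. If the scheme is idle, then $p_{10}/p_{00}$ equals a $G$-invariant function almost everywhere. If it is split, then $p_{00}p_{11}=p_{01}p_{10}$ almost everywhere.*

*Proof.* Replacing $y$ by $gy$ multiplies $\bar p(y\mid x)$ by a factor depending only on $g$. This gives the first claim.

For the second, put $\ell=p_{01}/p_{00}$ and $a_i=\int\sqrt{p_{i0}p_{i1}}\,d\mu$. Independence at $(u_0,v_0)$ gives $\int p_{10}\ell^{1/2}d\mu=a_0$. Independence at $(u_0,v_1)$ gives $\int p_{11}\ell^{-1/2}d\mu=a_0$. Therefore

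$$\int\bigl(p_{10}^{1/2}\ell^{1/4}-p_{11}^{1/2}\ell^{-1/4}\bigr)^2d\mu=2(a_0-a_1).$$

Thus $a_0\ge a_1$, and by symmetry $a_0=a_1$. So $p_{11}=\ell p_{10}$ almost everywhere. ∎

**Remark 1.** Pal, Khare and Hobert (2015) also propose drawing $g$ from the density proportional to $f(u,v,gy)\chi(g)$. That step preserves $f_{Y|X}(\cdot\mid x)$ and directly follows an exact draw from it. The resulting operator is $Q$ itself, so it needs no separate treatment.

## 3 Constructing targets for which the extra step hurts

We show that both comparisons are governed by one quadratic form. This form vanishes on an explicit subspace, so it can be nonnegative only if an exact identity holds. That identity forces the scheme to be idle or split.

### 3.1 The gain operator

Let $\mathcal D_\pi(\phi)=\|\phi-B\phi\|^2+\|\phi-C\phi\|^2$, and let $\gamma(\pi)$ be the infimum of $\mathcal D_\pi(\phi)/\operatorname{Var}_\pi(\phi)$ over nonconstant $\phi\in L^2(\pi)$.

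**Lemma 2.** *(a) The target is regular if and only if $\gamma(\pi)>0$. Both $\|Q\|^2$ and $\|Q_1\|^2$ are at most $1-\gamma(\pi)/3$.*

*(b) If $c^{-1}\pi\le\pi'\le c\pi$, then $\gamma(\pi')\ge c^{-2}\gamma(\pi)$. If $\pi_*\le c\pi$, then for $0\le t\le1$,*

$$\gamma\bigl((1-t)\pi+t\pi_*\bigr)\ge\min\{\gamma(\pi_*),\ \gamma(\pi)/(1+c)\}.$$

*(c) If $\phi,\phi'$ are bounded and $T$ is a fixed finite product of $Q,Q_1,K,K_1,H$, then $\operatorname{Cov}_\pi(\phi',T\phi)$ is continuous in $\pi$ for the $L^1$ distance.*

The proof is in the Appendix. Part (a) is a quantitative form of the gap inheritance studied by Mak and Hobert (2026).

For a regular target, define the *gain operator* on $L^2_0(\pi)$ by

$$\Gamma=(I-Q)^{-1}K-(I-Q_1)^{-1}K_1.$$

If $h$ is a centered function of $U$, then $Qh=Kh$ and $Q_1h=K_1h$. Hence $\operatorname{avar}(h,Q)-\operatorname{avar}(h,Q_1)=2\langle h,\Gamma h\rangle$. We will need this form on functions of both blocks.

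**Lemma 3.** *Suppose that*

$$\Gamma(I-H)\psi\ne0\quad\text{for some bounded function }\psi\text{ of }V. \tag{3}$$

*Then $\langle s,\Gamma s\rangle<0$ for some bounded $s\in L^2_0(\pi)$.*

*Proof.* Center $\psi$ and put $s_0=(I-H)\psi$. Since $B\psi=B_1\psi=\psi$, we have $Q^*\psi=Q_1^*\psi=H\psi$. Thus $s_0=(I-Q^*)\psi=(I-Q_1^*)\psi$, and

$$\Gamma^*s_0=K\psi-K_1\psi=0.$$

For $s=s_0-t\Gamma s_0$, it follows that $\langle s,\Gamma s\rangle=-t\|\Gamma s_0\|^2+O(t^2)$. Take $t>0$ small and approximate $s$ by bounded functions. ∎

### 3.2 Constructing a finite model with negative gain

A *finite model* has finitely many *columns* $i$, located at points $u_i\in\mathcal U$, and finitely many *rows* $j$, located at points $v_j\in\mathcal V$. Different columns may share a location, and so may different rows. The model puts probabilities $m_{ij}$ on the pairs $(i,j)$, and the pairs with $m_{ij}>0$ are its *cells*. We require that every row and column contain a cell, and that the cells be connected by moves along rows and columns.

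The column plays the role of $U$, the row plays the role of $V$, and $Y$ has density $p(\cdot\mid u_i,v_j)$ in cell $(i,j)$. All operators are defined as before. Since $p>0$, both chains are irreducible and aperiodic. Hence $\Gamma$ is defined, and Lemma 3 applies.

**Lemma 4.** *If the scheme is neither idle nor split, then (3) holds in some finite model.*

*Proof.* Suppose that the scheme is not idle and that $\Gamma(I-H)\psi=0$ for every function $\psi$ of the row, in every finite model. We show that the scheme is split.

Given a model and $\psi$, put $e=(I-Q)^{-1}K(I-H)\psi-\psi$. By assumption, $e$ is unchanged if $Q,K$ are replaced by $Q_1,K_1$. Since $K\psi=K_1\psi=\psi$, we obtain

$$e=AB\,\Xi=AB_1\Xi,\qquad\text{where }\ \Xi=Ce+C\psi-H\psi. \tag{4}$$

The first equation reads $(I-Q)e=(Q-KH)\psi$ and determines $e$ up to a constant. Adding a constant to $e$ preserves (4).

*Step 1: $e$ is constant.* Since the scheme is not idle, there is a point $v_*$ for which the equivalence relation

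$$u\sim u'\iff \frac{p(\cdot\mid u,v_*)}{\bar p(\cdot\mid u,v_*)}=\frac{p(\cdot\mid u',v_*)}{\bar p(\cdot\mid u',v_*)}\quad\mu\text{-a.e.}$$

has at least two classes. For $u\in\mathcal U$ and a row $j$, put

$$\hat e(u,j)=\int(B\,\Xi)(j,y)\,p(y\mid u,v_j)\,\mu(dy),$$

so that $e(i,j)=\hat e(u_i,j)$. We claim that $\hat e(u,j)=\hat e(u',j')$ for all rows $j,j'$ whenever $u\not\sim u'$. As there are at least two classes, this makes $\hat e$, and hence $e$, constant.

Enlarge the model by columns $\alpha,\alpha'$ located at $u,u'$, and a row $*$ located at $v_*$. Give mass $t$ to each of $(\alpha,j)$ and $(\alpha',j')$, give mass $t^2$ to each of $(\alpha,*)$ and $(\alpha',*)$, and renormalize. Set $\psi(*)=0$. Let $e_t,\Xi_t$ satisfy (4) in the enlarged model, with $e_t=e$ at one fixed old cell.

As $t\downarrow0$, all conditional probabilities converge for each $y$. In the limit, an update within an old row never selects a new column. The update within column $\alpha$ selects row $j$, and that within $\alpha'$ selects $j'$. For the limiting DA matrix, the old cells therefore form a closed irreducible class and the new cells are transient. Its only invariant functions are the constants.

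It follows that $e_t$ converges to the solution of the limiting first equation in (4). This solution equals $e$ on the old cells, $\hat e(u,j)$ at $(\alpha,j)$, and $\hat e(u',j')$ at $(\alpha',j')$. In the new columns, $C\psi-H\psi$ tends to zero. Hence, boundedly and for every $y$,

$$\Xi_t(\alpha,*,y)\to\hat e(u,j),\qquad \Xi_t(\alpha',*,y)\to\hat e(u',j').$$

The conditional law given row $*$ does not depend on $t$. On that row, let $a=B1_{\{\text{column }\alpha\}}$ and $\bar a=B_1a$. Passing to the limit in $AB\,\Xi_t=AB_1\Xi_t$ at the cell $(\alpha,*)$ gives

$$\bigl\{\hat e(u,j)-\hat e(u',j')\bigr\}\int(a-\bar a)\,p(y\mid u,v_*)\,\mu(dy)=0.$$

The integral equals $2E[a(a-\bar a)\mid\text{row }*]=2E[(a-\bar a)^2\mid\text{row }*]$. By (1), this is positive because $u\not\sim u'$. The claim follows.

*Step 2: independence.* By Step 1 and (4), $(Q-KH)\psi=(Q_1-K_1H)\psi=0$ in every finite model.

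Fix $x=(u_0,v_0)$ and points $u_1,\dots,u_k$ and $v_1,\dots,v_l$. Take the model with cells $(0,0)$, $(i,0)$ and $(0,j)$, whose masses are proportional to $1$, $\omega_i>0$ and $\omega_j'>0$. Let $\phi'$ be the indicator of column $0$ and $\psi$ the indicator of row $0$. In every cell other than $(0,0)$, one of $B\phi'$ and $C\psi$ is constant in $y$. So (2) gives, under $p(\cdot\mid x)$,

$$\operatorname{Cov}\Bigl(\frac1{1+W},\frac1{1+W'}\Bigr)=0,\qquad W=\sum_{i=1}^k\omega_iL_x(u_i),\quad W'=\sum_{j=1}^l\omega_j'M_x(v_j).$$

The same holds for $cW$ and $c'W'$, for all $c,c'>0$. By partial fractions and the Stone–Weierstrass theorem, the constants and the functions $z\mapsto(1+cz)^{-1}$ span a dense subspace of $C[0,\infty]$. Thus $W$ and $W'$ are independent.

In particular, $Ee^{-W-W'}=Ee^{-W}Ee^{-W'}$ for all positive weights. The joint Laplace transform of $(L_x(u_i))_i$ and $(M_x(v_j))_j$ therefore factorizes, so $L_x$ and $M_x$ are independent. The same argument with $B_1$ shows that $\bar L_x$ and $M_x$ are independent. ∎

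Finite models can be approximated by targets.

**Lemma 5.** *For every finite model there are bounded, compactly supported targets $\pi_\eta$ whose rates $\rho(Q)$ and $\rho(Q_1)$ converge to those of the model as $\eta\downarrow0$. If the model satisfies (3), then so does $\pi_\eta$ for small $\eta$.*

The proof is in the Appendix.

### 3.3 Comparison of convergence rates

**Lemma 6.** *If $\langle s,\Gamma s\rangle<0$ for some centered $s$ in some finite model, then another finite model has $\rho(Q)<\rho(Q_1)$.*

*Proof.* Scale $s$ so that $w=1+s$ is positive, and take $\delta>0$ small. We join two copies of the model by weak links.

Give each row $j$ two copies $j^\pm$, and each column $i$ two copies $i^\pm$, at the same locations. For each cell $x=(i,j)$, add a further column $[x]$ located at $u_i$. For each sign, give mass $m_x(1-\delta w(x))/2$ to $(i^\pm,j^\pm)$ and mass $m_x\delta w(x)/2$ to $([x],j^\pm)$.

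The new DA matrix commutes with the exchange of signs, so it preserves even functions and odd functions. Describe such a function by its values $\phi(x)$ at $(i^+,j^+)$ and $\phi^\circ(x)$ at $([x],j^+)$. In what follows, $A,B,C,Q,K$ and expectations refer to the original model.

The update of the row replaces $\phi$ by

$$C_\delta\phi=\frac{C[(1-\delta w)\phi]}{C[1-\delta w]}.$$

It fixes $\phi^\circ$ in the even case and replaces it by $0$ in the odd case. The draw of $Y$ and the extra step are as in the original model. The update of the column selects a cell $x$ as in the original model, and then selects $[x]$ with probability $\delta w(x)$. After a full iteration, both components of the function are therefore

$$T_\delta\phi:=AB[(1-\delta w)C_\delta\phi]\quad\text{(odd case)},\qquad T_\delta\phi+\delta K(w\phi^\circ)\quad\text{(even case)}.$$

As $\delta\to0$, both maps tend to $(\phi,\phi^\circ)\mapsto(Q\phi,Q\phi)$. This map has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. In the even case the simple eigenvalue stays at $1$ and belongs to the constants. For small $\delta$, the rate of the new chain is thus the eigenvalue $\lambda_\delta$ of $T_\delta$ near $1$.

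This eigenvalue is real and analytic in $\delta$. It has an analytic eigenvector $\phi_\delta=1+\delta\dot\phi+O(\delta^2)$, normalized by $E\phi_\delta=1$. Since $E[T_\delta\phi]=E[(1-\delta w)\phi]$,

$$\lambda_\delta=1-\delta-\delta^2\langle s,\dot\phi\rangle+O(\delta^3).$$

Since $T_\delta1=1-\delta-\delta Ks$, the terms of order $\delta$ in $T_\delta\phi_\delta=\lambda_\delta\phi_\delta$ give $(I-Q)\dot\phi=-Ks$. Hence

$$\lambda_\delta=1-\delta+\delta^2\langle s,(I-Q)^{-1}Ks\rangle+O(\delta^3).$$

The same calculation applies with $B_1$ in place of $B$. In the new model, the DA rate minus the sandwich rate is therefore $\delta^2\langle s,\Gamma s\rangle+O(\delta^3)$, which is negative for small $\delta$. ∎

*Proof of Theorem 1(b).* Lemmas 4, 3 and 6 give a finite model with $\rho(Q)<\rho(Q_1)<1$. Now apply Lemma 5. ∎

### 3.4 Comparison of asymptotic variances

The function $s$ in Lemma 3 depends on both blocks. A small, rapidly oscillating perturbation of the target, of the kind used in homogenization, transfers its negative gain to a function of $U$ alone.

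**Lemma 7.** *Suppose that $\pi$ is regular and $\langle s,\Gamma s\rangle<0$ for some bounded $s\in L^2_0(\pi)$. Then for every $\epsilon>0$ there is an unfavorable target $\pi'$ with $e^{-\epsilon}\pi\le\pi'\le e^\epsilon\pi$.*

*Proof.* Let $h_k(u)=(-1)^{\lfloor ku^{(1)}\rfloor}$, where $u^{(1)}$ is the first coordinate of $u$. Fix a small $\tau>0$ and let $\pi_k\propto(1+\tau h_ks)\pi$. A superscript $(k)$ marks the operators of $\pi_k$. By the Riemann–Lebesgue lemma, for every bounded $\zeta(x,y)$,

$$E[h_k\zeta]\to0,\qquad B[h_k\zeta]\to0,\qquad B_1[h_k\zeta]=B_1B[h_k\zeta]\to0. \tag{5}$$

Here and below, functions converge boundedly and almost everywhere.

For bounded $\phi(x)$, Bayes' formula gives

$$C^{(k)}\phi=\frac{C\phi+\tau h_kC(s\phi)}{1+\tau h_kCs}.$$

Using $h_k^2=1$, we obtain $(1+\tau h_ks)C^{(k)}\phi=\tilde C\phi+h_k\zeta$, where $\zeta$ is bounded and free of $k$, and

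$$\tilde C\phi=C\phi+\tau^2(s-Cs)\,\frac{C(s\phi)-(Cs)(C\phi)}{1-\tau^2(Cs)^2}.$$

Put $\tilde Q=AB\tilde C$. This operator preserves $L^2_0(\pi)$, and $\|\tilde Q-Q\|=O(\tau^2)$.

We have $A^{(k)}=A$ and $B^{(k)}\zeta=B[(1+\tau h_ks)\zeta]/B[1+\tau h_ks]$. So (5) yields

$$Q^{(k)}\phi\to\tilde Q\phi,\qquad Q^{(k)}h_k\to\tau Ks.$$

The kernels $Q^{(k)}$ are bounded by a fixed multiple of $Q$. Induction therefore gives $(Q^{(k)})^nh_k\to\tau\tilde Q^{n-1}Ks$ for each $n\ge1$. Since $h_k(1+\tau h_ks)=h_k+\tau s$ and $Es=0$,

$$\operatorname{Cov}_{\pi_k}\bigl(h_k,(Q^{(k)})^nh_k\bigr)\to\tau^2\langle s,\tilde Q^{n-1}Ks\rangle.$$

The same holds with $B_1$ in place of $B$. By Lemma 2(a,b), these covariances decay geometrically in $n$, uniformly in $k$. Summing over $n$ gives

$$\lim_{k\to\infty}\bigl\{\operatorname{avar}(h_k,Q^{(k)})-\operatorname{avar}(h_k,Q_1^{(k)})\bigr\}=2\tau^2\langle s,\Gamma s\rangle+O(\tau^4).$$

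Choose $\tau$ small, then $k$ large, and take $E=\{h_k=1\}$. ∎

*Proof of Theorem 1(c) and (d).* Lemmas 4 and 5 give a bounded, compactly supported, regular target $\pi_*$ that satisfies (3) for some $\psi$. Lemmas 3 and 7 then prove (c).

In (d), openness follows from Lemma 2, because each autocovariance is continuous and the series converge uniformly near a regular target.

For density, let $\pi$ be regular and bounded away from zero on compact sets. Then $\pi_*/\pi$ is bounded. Put $\pi_t=(1-t)\pi+t\pi_*$, mark its operators by $(t)$, and define

$$\Phi(t)=\operatorname{Cov}_{\pi_t}\bigl(\phi,\ \Gamma^{(t)}(I-H^{(t)})\psi\bigr),$$

where $\phi$ is bounded and chosen so that $\Phi(1)\ne0$. By Lemma 2(a,b), the Neumann series for $\Phi$ converges uniformly on $[0,1]$. By Lemma 2(c), $\Phi$ is continuous there.

For $0<t<1$, the function $\xi_t=\pi_t/\pi$ is affine in $t$, bounded, and bounded away from zero. Hence $B^{(t)}\zeta=B(\xi_t\zeta)/B\xi_t$ is real-analytic in $t$ as an operator on the fixed space $L^2(f)$. The same is true of $B_1^{(t)}$ and $C^{(t)}$. On $L^2(\pi)$ modulo constants, $I-Q^{(t)}$ and $I-Q_1^{(t)}$ are analytic and invertible, so their inverses are analytic. Thus $\Phi$ is real-analytic on $(0,1)$.

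Since $\Phi(1)\ne0$, there are arbitrarily small $t>0$ with $\Phi(t)\ne0$. For these $t$, Lemmas 3 and 7 give unfavorable targets arbitrarily close to $\pi_t$. Finally, $\pi_t/\pi\to1$ uniformly as $t\to0$. ∎

**Remark 2.** Theorem 1 gives no lower bound on the size of the loss, and the sets $E$ in its proof are far from the events one usually estimates. The next example shows that the loss can also be substantial for an ordinary mean.

**Example 2.** Let $Z=(U,V,Y)$ be centered trivariate normal, with precision matrix $\Omega$ having unit diagonal. Let $G=\mathbb R$ translate $Y$, and let $w=\operatorname{Cov}(Z,U)$, so that $U=w^T\Omega Z$.

With $\phi=(I-Q)^{-1}U$, write $U=(\phi-C\phi)+(C\phi-BC\phi)+(BC\phi-Q\phi)$. The asymptotic variance is $\|\phi\|^2-\|Q\phi\|^2$, which is the sum of the squared norms of these three terms. They are multiples of $(\Omega Z)_V$, $(\Omega Z)_U$ and $(\Omega Z)_Y$, so $\operatorname{avar}(U,Q)=|w|^2$, as in Green and Han (1992). For $Q_1$, the last two terms merge into one, and so

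$$\operatorname{avar}(U,Q_1)=|w|^2+2\,\Omega_{UY}\,w_Uw_Y.$$

The extra step thus hurts the estimate of $EU$ exactly when the marginal and partial correlations of $U$ and $Y$ have opposite signs. If $\Omega_{UV}=\Omega_{VY}=0.9$ and $\Omega_{UY}=0.65$, then $w\propto(38,-63,32)$, and the asymptotic variance rises by more than 24%.

## 4 Recovering a guarantee for transitive actions

Suppose that $G$ acts transitively on $\mathcal Y$. Write $P_U$ and $P_V$ for conditional expectation given $U$ and given $V$. Then $B_1=P_V$ and $Q_1=P_VC$.

Consider two related algorithms. The *mirror* sandwich $Q_1'=P_UB$ interchanges the roles of $U$ and $V$. The *double* sandwich $Q_{11}=P_VP_U$ adds to $Q_1$ a second Haar step, built from $f_{U,Y}$, just before the update of $V$. It is the collapsed Gibbs sampler, for which Liu (1994) and Liu, Wong and Kong (1994) prove norm comparisons. The following result compares asymptotic variances.

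**Theorem 2.** *If the action is transitive, then for every target and every square-integrable function $h$ of $U$,*

$$\operatorname{avar}(h,Q_{11})\le\operatorname{avar}(h,Q),\qquad \operatorname{avar}(h,Q_1)+\operatorname{avar}(h,Q_1')\le2\operatorname{avar}(h,Q).$$

In particular, for a given $h$, at most one of the two single-step sandwiches can be worse than DA. The variational bound in the proof is closely related to the information bounds of Greenwood, McKeague and Wefelmeyer (1998).

*Proof.* Center $h$. The autocovariances under $Q_1$, $Q_1'$ and $Q_{11}$ have the form $\langle h,(P'P)^nh\rangle$ with $P'h=h$. The pair $(P,P')$ is $(P_V,C)$, $(B,P_U)$ and $(P_V,P_U)$ respectively.

For $0<\kappa<1$, put $q=(I-\kappa P'P)^{-1}h$, $z=q+\kappa Pq$ and $S_\kappa=2\langle h,q\rangle-\|h\|^2$. Using $P'q=q$ and $\kappa P'Pq=q-h$, we find

$$\langle z,h\rangle=S_\kappa,\qquad \|z-Pz\|^2+\|z-P'z\|^2\le\|q\|^2-\|q-h\|^2=S_\kappa.$$

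Suppose that $g_k+g_k'\to h$ in $L^2(f)$, where $Pg_k=P'g_k'=0$. The Cauchy–Schwarz inequality then bounds every $S_\kappa$, and hence the asymptotic variance, by

$$\liminf_k\bigl(\|g_k\|^2+\|g_k'\|^2\bigr). \tag{6}$$

We may assume that $\operatorname{avar}(h,Q)<\infty$. Let $\lambda\uparrow1$ along a sequence attaining the limit inferior in its definition. Put $\phi=(I-\lambda Q)^{-1}h$ and

$$c=\phi-C\phi,\qquad b=C\phi-BC\phi,\qquad a=BC\phi-Q\phi.$$

Then $Aa=Bb=Cc=0$, and

$$\|a\|^2+\|b\|^2+\|c\|^2+(1-\lambda^2)\|Q\phi\|^2=2\langle h,\phi\rangle-\|h\|^2\to\operatorname{avar}(h,Q).$$

In particular, $a+b+c=h-(1-\lambda)Q\phi\to h$.

As $a+b+c$ is a function of $X$, it equals $Ab+Ac$. Applying (6) to the pair $(Ab,Ac)$ proves the first inequality. For the second, apply (6) to $(a+b,c)$ for $Q_1$ and to $(b,a+c)$ for $Q_1'$. Since $\langle a,a+b+c\rangle=0$, the four squared norms add up to $2\|b\|^2+2\|c\|^2$. ∎

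## 5 Applications

Throughout this section, $r_1,\dots,r_n$ are the responses and $d_1,\dots,d_n$ are the covariate vectors, not all zero. The group is $(0,\infty)$, acting by scalar multiplication. The standing assumption holds in each case by dominated convergence. The first two schemes are those of Pal, Khare and Hobert (2015).

### 5.1 Bayesian robit regression

In the algorithm of Albert and Chib (1993), $U=\beta$, $V=\lambda$ is the vector of latent precisions, and $Y=z$ ranges over the open orthant determined by the responses. Here

$$p(z\mid\beta,\lambda)\propto\exp\Bigl\{\sum_i\lambda_iz_id_i^T\beta-\tfrac12\sum_i\lambda_iz_i^2\Bigr\}.$$

Suitable log likelihood ratios in $\beta$ are nonconstant affine functions of $z$, so they are not scale invariant. Also, $\log\{p_{00}p_{11}/(p_{01}p_{10})\}$ is nonconstant in $z$ for suitable points. By Lemma 1, the scheme is neither idle nor split, whatever the responses. Parts (b)–(d) of Theorem 1 apply.

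### 5.2 Bayesian quantile regression

In the algorithm of Kozumi and Kobayashi (2011), take $U=\beta$, $V=z\in(0,\infty)^n$ and $Y=\sigma$. Then $p(\sigma\mid\beta,z)$ is inverse gamma, with fixed shape and with second parameter

$$\sum_i\frac{(r_i-d_i^T\beta-\theta z_i)^2}{2\tau^2z_i}+\sum_iz_i+\frac{t_0}2,$$

where $\theta,\tau,t_0$ are constants. This expression depends on $\beta$ and is not additive in $\beta$ and $z$. By Lemma 1, the scheme is neither idle nor split.

The action is transitive, so $Q_1=P_VQ$. The inequality $\|Q_1\|\le\|Q\|$ conjectured by Pal, Khare and Hobert (2015, Remark 3) therefore holds here for every target. Theorem 1 shows that it nevertheless guarantees neither a better rate nor a smaller variance.

Theorem 2 does give a guarantee. Its second extra step redraws $\sigma$ from the posterior given $\beta$ alone, just before $z$ is updated. Under the usual normal and inverse gamma priors, this is one inverse gamma draw. For every data set, the resulting chain has asymptotic variance no larger than that of DA for every square-integrable function of $\beta$.

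### 5.3 Student's $t$ regression

Let the blocks be $\beta$ and $\sigma^2$, in either order, and let $Y$ be the vector of latent precisions. With $\nu$ degrees of freedom, the $Y_i$ are conditionally independent gamma variables with shape $(\nu+1)/2$ and rate $\{\nu+(r_i-d_i^T\beta)^2/\sigma^2\}/2$. Lemma 1 again shows that the scheme is neither idle nor split.

Both blocks are now parameters, and every compactly supported target is the posterior under a proper prior. For every such data set there is consequently a proper prior under which the sandwich chain converges strictly more slowly than DA. There is also one under which it estimates some posterior probability less efficiently.

**Remark 3.** In Sections 5.1 and 5.2 the block $V$ is latent, so varying the target varies the law of the latent variables as well as the prior on $\beta$. There, Theorem 1 shows that no comparison valid for all targets exists. It does not decide the comparison for the particular posteriors used by Pal, Khare and Hobert (2015). Nor does it conflict with the large gains that they observe in robit regression, since a step can help greatly for one function and hurt for another.

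## Appendix

**Proof of Lemma 2.** (a) For $\phi\in L^2_0(\pi)$,

$$\|\phi\|^2-\|BC\phi\|^2=\|\phi-C\phi\|^2+\|(I-B)C\phi\|^2\ge\mathcal D_\pi(\phi)/3,$$

because $\|\phi-B\phi\|\le\|\phi-C\phi\|+\|(I-B)C\phi\|$. Since $B_1=B_1B$, both $\|Q\phi\|$ and $\|Q_1\phi\|$ are at most $\|BC\phi\|$. Conversely, $\|\phi-Q\phi\|\le\|\phi-B\phi\|+\|\phi-C\phi\|$. So invertibility of $I-Q$ implies $\gamma(\pi)>0$.

(b) Both $\mathcal D_\pi(\phi)$ and $\operatorname{Var}_\pi(\phi)$ are infima of integrals against $\pi$ of nonnegative functions that do not depend on $\pi$. They are therefore monotone, homogeneous and concave in $\pi$. This gives the first claim.

For the second, let $\pi_t=(1-t)\pi+t\pi_*$. By Jensen's inequality, $(E_{\pi_*}\phi-E_\pi\phi)^2\le c\operatorname{Var}_\pi(\phi)$. Centering at $E_{\pi_*}\phi$ gives

$$\operatorname{Var}_{\pi_t}(\phi)\le t\operatorname{Var}_{\pi_*}(\phi)+(1-t)(1+c)\operatorname{Var}_\pi(\phi).$$

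Combine this with $\mathcal D_{\pi_t}\ge t\mathcal D_{\pi_*}+(1-t)\mathcal D_\pi$.

(c) Let $P$ and $P'$ be conditional expectations given the same $\sigma$-field, under $f=\pi p$ and $f'=\pi'p$. Let $|\zeta|\le1$, choose versions bounded by $1$, and let $\varsigma$ be the sign of $P\zeta-P'\zeta$. Then

$$\int|P\zeta-P'\zeta|\,f=\int\varsigma\,(\zeta-P'\zeta)\,(f-f')\le2\|\pi-\pi'\|_1.$$

Conditional expectations under $f$ contract $L^1(f)$. By telescoping, the corresponding bound for a product of $n$ of them is $2n\|\pi-\pi'\|_1$. The claim follows. ∎

**Proof of Lemma 5.** Choose disjoint closed cubes $\mathsf U_i\subset\mathcal U$ within distance $\eta$ of $u_i$, and disjoint closed cubes $\mathsf V_j\subset\mathcal V$ within distance $\eta$ of $v_j$. This is possible even when locations coincide. Let $\pi_\eta$ spread the mass $m_{ij}$ uniformly over the box $\mathsf U_i\times\mathsf V_j$. Rescaling the cubes identifies all the spaces $L^2(\pi_\eta)$ isometrically.

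For $T\in\{Q,Q_1,K,K_1,H\}$, let $T^\circ$ be the operator obtained by replacing $p(y\mid x)$ by $p(y\mid u_i,v_j)$ on each box. Then $T^\circ$ does not depend on $\eta$, and it acts as in the finite model on functions that are constant on boxes. Also, $Q^\circ$ and $Q_1^\circ$ annihilate functions with mean zero on every box. They thus have finite rank and the same rates as in the finite model.

We show that $\|T-T^\circ\|\to0$. By the standing assumption, there are $\theta_\eta(y)\in(0,1]$ with $\theta_\eta(y)\to1$ such that the replacement changes $p$ and $\bar p$ by factors between $\theta_\eta(y)$ and $1/\theta_\eta(y)$.

For $\phi,\phi'\ge0$, we have $\langle\phi',T\phi\rangle=E[(B'\phi')(C'\phi)]$ for suitable $B'\in\{B,B_1,I\}$ and $C'\in\{C,I\}$. Write this as an integral over $y$. By (1), its integrand is at least $\theta_\eta(y)^5$ times the integrand for $T^\circ$. The latter is a finite sum $\sum_kF_k(y)J_k(\phi',\phi)$, where the $F_k\ge0$ are integrable and free of $\eta$, and the $J_k\ge0$ are free of $y$. Dominated convergence gives $\epsilon_\eta\to0$ such that

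$$\langle\phi',T\phi\rangle\ge(1-\epsilon_\eta)\langle\phi',T^\circ\phi\rangle\qquad\text{for all }\phi,\phi'\ge0.$$

Hence $T=(1-\epsilon_\eta)T^\circ+\epsilon_\eta N$, where $N$ is a Markov operator preserving $\pi_\eta$. So $\|T-T^\circ\|\le2\epsilon_\eta$.

The spectral radius is norm-continuous at operators of finite rank (Kato, 1976, Section IV.3), so the rates converge. Inversion is norm-continuous, so $\Gamma(I-H)$ converges too. Applying it to $\psi$, regarded as constant on each $\mathsf V_j$, proves the last claim. ∎
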